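# Upper Bounds for the Convergence Radii of High-Order Iterative Procedures for Scalar Holomorphic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Mallawi obtained convergence balls for three high-order procedures from hypotheses on the first derivative. We show that, for holomorphic equations in one complex variable, such results can be improved by at most a constant factor on each individual equation. Let $R$ be the true radius of convergence at a simple zero $x_*$, and let $\rho$ be the radius of the largest disc about $x_*$ on which $|F'(x)/F'(x_*)-1|<1$. We prove $\rho/4\le R\le155\rho$ for the three procedures, where the third has the weight used by those authors and a parameter $\beta\ge1/5$. A bound $R\le C\rho$ holds for every affine invariant rational procedure that fixes zeros, has order at least two and can be applied to $e^x$. We also determine how $C$ depends on a number $L$ that bounds the step on nearly exponential functions. The best constant has order $L$ in general. It is $(6.02\ldots+o(1))\ln L$ for procedures that require $F'(x)\ne0$. Examples show that no such bound holds on the real line or in higher dimension, and that the condition on $e^x$ cannot be omitted.

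**Keywords:** radius of convergence; multipoint procedure; holomorphic function; converse theorem

**MSC:** 65H05; 30D05; 37F10

## 1. Introduction

A local convergence theorem supplies a ball of starting points from which an iterative procedure finds a solution $x_*$ of

$$F(x)=0,\tag{1}$$

where $F$ is differentiable on an open subset $\Omega$ of a Banach space and $F'(x_*)$ is invertible. Behl, Argyros and Mallawi [1] gave such theorems for three procedures taken from [2]. Each begins with the Newton step $y_\sigma=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma)$. With $T_\sigma=F'(y_\sigma)^{-1}F'(x_\sigma)$, they continue by

$$\begin{aligned}z_\sigma&=y_\sigma-\left[I+\tfrac14(I-T_\sigma)^2\right]F'(y_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\left[I+\tfrac12(I-T_\sigma)^2\right]F'(y_\sigma)^{-1}F(z_\sigma),\end{aligned}\tag{2}$$

$$\begin{aligned}z_\sigma&=y_\sigma-\tfrac14(I+T_\sigma)^2F'(x_\sigma)^{-1}F(y_\sigma),\\ x_{\sigma+1}&=z_\sigma-\tfrac12(I+T_\sigma^2)F'(x_\sigma)^{-1}F(z_\sigma),\end{aligned}\tag{3}$$

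and

$$\begin{aligned}z_\sigma&=y_\sigma-\tfrac1\beta F'(x_\sigma)^{-1}F(y_\sigma),\\ w_\sigma&=z_\sigma-F'(x_\sigma)^{-1}\left[\left(2-\tfrac1\beta-\beta\right)F(y_\sigma)+\beta F(z_\sigma)\right],\\ x_{\sigma+1}&=w_\sigma-Q(u_\sigma)F'(x_\sigma)^{-1}F(w_\sigma).\end{aligned}\tag{4}$$

Here $\beta\neq0$, $u_\sigma=I-F'(x_\sigma)^{-1}[y_\sigma,z_\sigma;F]$, and $[\cdot,\cdot;F]$ is the divided difference. In the variable $u$, the weight used in the experiments of [1] is

$$Q(u)=I+u+\left(\tfrac32-\tfrac1{4\beta}\right)u^2,\tag{5}$$

with $\beta=1$ or $\beta=1/5$.

Write $S(a,b)$ for the open ball with center $a$ and radius $b$. The *true radius* $R$ of a procedure is the radius of the largest ball about $x_*$ from every point of which the iterates are defined and converge to $x_*$. The iterates and the intermediate points are allowed to leave this ball. We compare $R$ with

$$\rho=\sup\left\{\theta:\ S(x_*,\theta)\subset\Omega\ \text{ and }\ \|F'(x_*)^{-1}F'(x)-I\|<1\text{ on }S(x_*,\theta)\right\}.\tag{6}$$

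Every radius obtained in [1] is at most $\rho$. Three questions arise.

1. How much larger than $\rho$ can $R$ be? For Newton's method, the classical radii are optimal over a class of operators [3–6]. That kind of optimality rests on one extremal operator and says nothing about a given equation. Nor need there be a visible obstruction to convergence. The entire function
$$F_*(x)=x\exp\int_0^x\frac{e^\zeta-1}{\zeta}\,d\zeta\tag{7}$$
has one zero and no critical point, although $\rho=0.3317\ldots$.
2. The procedures are ranked in [1] by their computed radii. How different can their true radii be?
3. What would a procedure have to do to converge on a ball much larger than $S(x_*,\rho)$?

We answer these questions, up to constants, for holomorphic functions of one complex variable. Earlier work on complex basins gives lower bounds for their size under Newton's method [7], or studies their topology for particular methods and polynomials [8]. For Newton's method itself, an upper bound on $R/\rho$ follows quickly from classical function theory, because the iteration map determines $F'/F$ (see Lemma 1). Our subject is the other procedures, whose iteration maps can depend on values of $F$ far outside the disc of convergence.

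The proof combines known devices. Lemma 1 adapts Hurwitz's modular function argument (see [9]). The observation that a rapidly varying holomorphic function resembles an exponential somewhere belongs to Wiman–Valiron theory [10] and is related to Zalcman's rescaling [11]. We locate such a place by the doubling argument used in [12].

## 2. Local Convergence

In this section $F$ is holomorphic on an open set $\Omega\subset\mathbb C$, $x_*$ is a simple zero, and $g=F'/F$. Let $\tau=0.3317\ldots$ be the positive solution of

$$\tau+\int_0^\tau\frac{e^\theta-1}{\theta}\,d\theta=\ln2.\tag{8}$$

Then $2/\tau=6.02\ldots$.

Let $L\ge1$. Call a point $x$ with $F(x)F'(x)\ne0$ *$L$-flat* if the closed disc $\bar S(x,L/|g(x)|)$ lies in $\Omega$, contains no zero of $F$, and $|g|\le2|g(x)|$ on it. At such a point we use the normalized function

$$\tilde F(\zeta)=\frac{F(x+\zeta/g(x))}{F(x)},\qquad \tilde g=\frac{\tilde F'}{\tilde F}.$$

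We have $\tilde g(0)=1$ and $|\tilde g|\le2$ for $|\zeta|\le L$. On this disc, Schwarz's lemma and integration give

$$|\tilde g(\zeta)-1|\le\frac{3|\zeta|}{L},\qquad \tilde F(\zeta)=e^{\zeta+E(\zeta)},\qquad |E(\zeta)|\le\frac{3|\zeta|^2}{2L}.\tag{9}$$

A procedure applied to $F$ gives an iteration $x_{\sigma+1}=\Phi(x_\sigma)$, where $\Phi$ is holomorphic on an open set $\Omega_F\subset\Omega$. We use the following conditions.

**(C₁)** $x_*\in\Omega_F$, every zero of $F$ in $\Omega_F$ is a fixed point of $\Phi$, and $\Phi'(x_*)=0$.

**(C₂)** $|\Phi(x)-x|\le L\,|F(x)/F'(x)|$ at every $L$-flat point $x\in\Omega_F$.

**(C₃)** $F'$ has no zero in $\Omega_F$.

A procedure has *reach* $L$ if (C₂) holds for every $F$. Condition (C₃) holds whenever the procedure begins with a Newton step.

**Theorem 1.** *Suppose that (C₁) and (C₂) hold. Then*

$$R\le535\,L\,\rho.\tag{10}$$

*If (C₃) also holds, then*

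$$R\le(19\ln L+80)\rho\qquad\text{and}\qquad R\le\left(\frac2\tau+o(1)\right)(\ln L)\,\rho,\tag{11}$$

*where $o(1)$ depends only on $L$ and tends to zero as $L\to\infty$. In particular, under (C₁) and (C₂), $R=\infty$ is possible only for affine $F$.*

The conditions and the ratio $R/\rho$ are unchanged by an affine change of variable and by multiplication of $F$ by a nonzero constant. For the two lemmas and the proof we therefore assume $x_*=0$, $F'(0)=1$, and $R=1$ or $R=\infty$. In the latter case the unit of length is arbitrary.

**Lemma 1.** *Under (C₁), for each $s\in(0,1)$ there is a constant $c(s)>0$, depending only on $s$, such that*

$$|x-\Phi(x)|\ge c(s)|x|\qquad(|x|\le s).$$

*One can take $c(1/3)=1/54$.*

**Proof.** Let $B$ be the set of starting points whose iterates are defined and tend to $0$. Since $0$ is attracting, $B$ is open and the convergence is locally uniform on it. Moreover, $\Phi(B)\subset B$, and $0$ is the only fixed point in $B$.

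If $R=\infty$, then $\Phi$ is entire and has an empty Julia set. Every non-affine entire function has a nonempty Julia set [13]. Hence $\Phi\equiv0$, and any $c(s)\le1$ will do.

If $R=1$, choose $a\notin B$ with $|a|=1$, and set

$$h(x)=\frac{x-\Phi(x)}{x-a}\qquad(|x|<1).$$

This function vanishes only at $0$, and $|h'(0)|=1$. It omits the value $1$, because $\Phi(x)\ne a$.

The modular function

$$J(q)=16q\prod_{n\ge1}\left(\frac{1+q^{2n}}{1+q^{2n-1}}\right)^8$$

is a covering map from $0<|q|<1$ onto $\mathbb C\setminus\{0,1\}$ [9]. Near $0$, the local inverse of $J$ gives a lift of $h$. A small circle about $0$ generates the fundamental group of the punctured disc, so the lift extends to the whole disc. Thus $h=J\circ q$, where $q$ is a holomorphic self-map of the unit disc that vanishes only at $0$, and $|q'(0)|=1/16$.

By Schwarz's lemma, $-\ln|q(x)/x|$ is a positive harmonic function. For $|x|\le s$, Harnack's inequality yields

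$$|q(x)|\ge16^{-\frac{1+s}{1-s}}|x|,\qquad |q(x)|\le b:=s\,16^{-\frac{1-s}{1+s}}.$$

Since $\bigl|\ln|1+q^j|\bigr|\le |q|^j/(1-|q|)$, the product formula gives $|J(q)|\ge16|q|e^{-8b/(1-b)^2}$ for $|q|\le b$. Also $|x-a|\ge1-s$. The assertion therefore holds with

$$c(s)=(1-s)\,16^{-\frac{2s}{1-s}}\,e^{-8b/(1-b)^2}.$$

For $s=1/3$ we have $b=1/12$, and this number is $e^{-96/121}/24>1/54$. □

**Lemma 2.** *Under (C₁) and (C₂), let $0<r<s<1$ and*

$$M=\max\left\{2+\frac1{c(s)},\ \frac{2r}{s-r}\right\}.$$

*Then $v(x)=xg(x)$ is holomorphic in the unit disc, and $|v(x)|\le ML$ for $|x|\le r$.*

**Proof.** A second zero of $F$ in the unit disc would be a fixed point in $B$. Hence there is none, and $v$ is holomorphic with $v(0)=1$.

Suppose that the bound fails. By the maximum principle there is $\xi_0$ with $|\xi_0|=r$ and

$$\delta:=\frac{L}{|g(\xi_0)|}<\frac rM.$$

The disc $K=\bar S(\xi_0,2\delta)$ then lies in $0<|x|<s$, so $g$ is bounded on $K$.

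Assume that a point $\xi_k$ satisfies

$$|g(\xi_k)|\ge2^k|g(\xi_0)|,\qquad|\xi_k-\xi_0|\le(2-2^{1-k})\delta.$$

The disc $\bar S(\xi_k,L/|g(\xi_k)|)$ has radius at most $2^{-k}\delta$ and lies in $K$. If $\xi_k$ is not $L$-flat, this disc contains a point $\xi_{k+1}$ with $|g(\xi_{k+1})|>2|g(\xi_k)|$. Both inequalities then hold for $k+1$.

Since $g$ is bounded on $K$, the construction stops at an $L$-flat point $\xi\in K$ with $|g(\xi)|\ge|g(\xi_0)|$. Lemma 1 and (C₂) give

$$c(s)(r-2\delta)\le|\xi-\Phi(\xi)|\le\delta.$$

Thus $r\le(2+1/c(s))\delta\le M\delta$, a contradiction. □

**Proof of Theorem 1.** In the unit disc,

$$F'(x)=v(x)\exp\int_0^x\frac{v(\zeta)-1}{\zeta}\,d\zeta.\tag{12}$$

Take $s=1/3$ and $r=0.32$, so that $M=56$. Schwarz's lemma gives $|v(x)-1|\le57L|x|/r$ for $|x|\le r$. For $|x|<1/(535L)$, both $v(x)-1$ and the integral in (12) therefore have modulus less than $1/3$. Hence

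$$|F'(x)-1|\le\tfrac43e^{1/3}-1<1.$$

This shows that $\rho\ge1/(535L)$, which is (10) when $R=1$. When $R=\infty$, the same inequality holds for every unit of length. Then $\rho=\infty$, and $F$ is affine by Liouville's theorem.

Now assume (C₃), and let $r,s,M$ be as in Lemma 2. The function $v$ has no zero, so $v=e^\varphi$ with $\varphi(0)=0$. For $|x|\le r$ we have $\operatorname{Re}\varphi\le\Lambda:=\ln(ML)$. Put $t=\tau r/(2\Lambda+\tau)$. The Borel–Carathéodory inequality gives

$$|\varphi(x)|\le\frac{2\Lambda|x|}{r-|x|}\le\frac{\tau|x|}{t}\qquad(|x|<t).$$

By (12) and (8), for $|x|<t$,

$$|\log F'(x)|=\left|\varphi(x)+\int_0^x\frac{e^{\varphi(\zeta)}-1}{\zeta}\,d\zeta\right|<\ln2.$$

Consequently $|F'(x)-1|<1$ there, and

$$R\le\frac1r\left(1+\frac2\tau\ln(ML)\right)\rho.\tag{13}$$

The values $r=0.32$, $M=56$ and $\tau>0.33$ give the first inequality in (11). For the second, take $s=(1+r)/2$ in (13), let $L\to\infty$, and then let $r\to1$. □

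We next show that finite reach can be verified on a single function. Call a procedure *rational* if it computes $\Phi(x)$ by a fixed finite sequence of arithmetic operations and evaluations of $F$ or its derivatives at points already computed. Removable singularities of the resulting map may be filled in.

Call a procedure *affine invariant* if, for $G(\zeta)=cF(x+d\zeta)$ with $cd\neq0$, it can be executed for $F$ at $x$ exactly when it can be executed for $G$ at $0$, and then $\Phi_F(x)=x+d\,\Phi_G(0)$.

**Theorem 2.** *Suppose that an affine invariant rational procedure involves no division by zero when applied to $e^x$ at $x=0$. Then it has finite reach. Hence there is a constant $C$, depending only on the procedure, such that $R\le C\rho$ whenever (C₁) holds.*

**Proof.** Choose $A$ larger than the moduli of the output and of all evaluation points in the run for $e^x$. By Cauchy's estimates and induction on the operations, there is $\eta>0$ with the following property. For every function holomorphic on $|\zeta|\le A$ and uniformly within $\eta$ of $e^\zeta$ there, the procedure can be executed at $0$ and returns a number of modulus less than $A$.

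By (9), there is $L\ge A$ such that the normalized function at any $L$-flat point of any $F$ is of this kind. Affine invariance gives $|\Phi(x)-x|\le A/|g(x)|$ at such a point. This proves (C₂), and Theorem 1 applies. □

Theorem 2 covers the methods of Halley, Chebyshev, Ostrowski and Jarratt. It also covers (2), (3), and (4) with any $\beta\ne0$ and any polynomial $Q$. For the procedures compared in [1], we can give explicit constants.

**Theorem 3.** *Let $F$ be holomorphic on an open set $\Omega\subset\mathbb C$, with a simple zero $x_*$. For procedures (2) and (3),*

$$\tfrac25\rho\le R\le155\rho.$$

*For procedure (4) with the weight (5) and $\beta\ge1/5$,*

$$\tfrac14\rho\le R\le155\rho.$$

*In particular, the true radii of any two of these procedures differ by a factor of at most $620$.*

**Proof.** We omit the index $\sigma$. In one variable, (2) and (3) take the form

$$z=y-(1+V)\frac{F(y)}{F'(y)},\qquad\Phi(x)=z-(1+2V)\frac{F(z)}{F'(y)},\tag{14}$$

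with $V=(1-T)^2/4$ and $V=(1-T)^2/(4T)$, respectively. In (4), put $m=[y,z;F]$, so that $u=1-m/F'(x)$. The identity $F(z)=F(y)+m(z-y)$ gives

$$w=y-(1+u)\frac{F(y)}{F'(x)}.\tag{15}$$

For $\beta\ge1/5$ we also have $|Q(u)|\le1+|u|+\frac32|u|^2$.

*Upper bounds.* All three procedures satisfy (C₃) and fix the zeros in $\Omega_F$. Near $x_*$, the point $y$ and all later points differ from $x_*$ by $O(|x-x_*|^2)$, so (C₁) holds. Since $19\ln50+80<155$, it remains to verify (C₂) with $L=50$.

By affine invariance we may take $x=0$ and $F=\tilde F$. Then $F'(0)=1$ and $y=-1$. By (9), $|g(y)-1|\le0.06$ and $|E(y)|\le0.03$.

For (14) we have $T=e^{1-E(y)}/g(y)$, and therefore

$$|T/e-1|\le e^{0.03}/0.94-1<0.1.$$

Thus $|T-1|<2$ and $|T|>1$, so $|V|<1$ in both cases. It follows that $|z-y|\le2/0.94<2.13$. By (9), $|g|<1.19$ on the segment $[y,z]$, so $|F(z)/F(y)|\le e^{1.19\cdot2.13}<13$. Hence

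$$|\Phi(0)|\le3.13+\frac{3\cdot13}{0.94}<50.$$

For (4), the number $F(y)=e^{-1+E(y)}$ has positive real part and modulus less than $0.38$. The segment $[y,z]$ therefore lies in $\{\operatorname{Re}\zeta\le-1,\ |\zeta|\le2.9\}$. On this set, (9) gives

$$|F'|\le1.174\,e^{-1+0.2523}<0.6.$$

Thus $|m|<0.6$ and $|u|<1.6$. By (15), $|w+1|<2.6\cdot0.38<1$, so $|F(w)|\le e^{0.12}<1.2$. Since $|Q(u)|<6.5$, we obtain $|\Phi(0)|<10$.

*Lower bounds.* Normalize so that $x_*=0$, $F'(0)=1$ and $\rho=1$. If $\rho=\infty$, use an arbitrary unit of length. Schwarz's lemma gives

$$|F'(\zeta)-1|\le|\zeta|,\qquad|F(\zeta)-\zeta|\le\tfrac12|\zeta|^2\qquad(|\zeta|<1).$$

Dieudonné's theorem [14] states that a holomorphic self-map of the unit disc fixing $0$ has derivative of modulus at most $1$ for $|\zeta|\le\sqrt2-1$. Applied to $F'-1$, it gives $|F''|\le1$ there. For $|x|\le2/5$ we conclude that

$$|y|\le\frac{|x|^2}{2(1-|x|)}.$$

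Consider (14) with $|x|\le2/5$. Then $|y|\le|x|/3\le2/15$, and

$$|V|\le\frac{(8/15)^2}{4(13/15)(3/5)}<\frac17,\qquad\left|\frac{F(\zeta)}{F'(y)}-\zeta\right|\le\frac3{13}|\zeta|\quad(|\zeta|\le|y|).$$

Each of the two steps in (14) multiplies the modulus by at most $\frac3{13}+\frac27\cdot\frac{16}{13}<1$. Thus $|\Phi(x)|\le|x|/3$.

Consider (4) with $|x|\le1/4$. Then $|y|\le|x|/6\le1/24$, and $|F(\zeta)/F'(x)|\le1.4|\zeta|$ for $|\zeta|\le|y|$. We obtain successively

$$|z|\le8|y|\le\tfrac13,\qquad|m-1|\le\tfrac12(|y|+|z|)\le\tfrac3{16},\qquad|u|\le\tfrac7{12},\qquad|Q(u)|<2.1.$$

Equation (15) can be written as $w=y-(1-u^2)F(y)/m$, and $|F(y)/m-y|\le\frac{10}{39}|y|$. Hence

$$|w|\le\left(\tfrac{10}{39}+\tfrac{49}{144}\cdot\tfrac{49}{39}\right)|y|\le|y|,\qquad|\Phi(x)|\le(1+2.1\cdot1.4)|y|\le\tfrac23|x|.$$

In each case the iterates remain in the stated disc and tend to $0$. □

Finally, we show that the dependence on $L$ in Theorem 1 cannot be improved. The procedures constructed for this purpose use higher derivatives.

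**Theorem 4.** *For each $L>24$ there are affine invariant rational procedures of reach $L$, satisfying (C₁) at every simple zero, with the following properties.*

*(a) For the first procedure, some non-affine entire function has $R\ge(L-2)\rho$.*

*(b) The second procedure satisfies (C₃), and some non-affine entire function has $R\ge(2/\tau-o(1))(\ln L)\rho$ as $L\to\infty$.*

**Proof.** Let $n=\lceil L\rceil$. In both parts we shall arrive at a map of the form

$$\Phi(x)=x\,\frac{\omega(x)-\eta}{1+\omega(x)},\qquad0<\eta\le\tfrac18.\tag{16}$$

On any disc about $0$ where $|\omega|\le1/8$, this map satisfies $|\Phi(x)|\le2|x|/7$, so the iterates converge.

(a) Put $A_j=(-1)^jg^{(j)}/j!$ and $\eta=6L^{-n}$, and define

$$\Phi(x)=x-\frac{(1+\eta)A_{n-1}}{A_n+\eta g^{n+1}}.$$

This procedure is affine invariant. Near a simple zero, $A_j=(x-x_*)^{-j-1}+O(1)$ and $g=A_0$. Hence $\Phi(x)-x_*=O((x-x_*)^2)$, and (C₁) holds after filling in the simple zeros.

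At a normalized $L$-flat point, Cauchy's estimate gives $|A_j|\le2L^{-j}$. The step has modulus at most $4L^{1-n}/(4L^{-n})=L$, which proves (C₂).

For $F(x)=xe^x$ we have $g=1+1/x$, and (16) holds with $\omega=\eta(1+x)^{n+1}$. If $|x|\le L/2-1$, then $|\omega|\le3L2^{-n}\le1/8$. Thus $R\ge L/2-1$. Since $F'(1/2)>2$, we have $\rho\le1/2$.

(b) Put $D=F/F'$, $\varepsilon=12/L$, $\eta=\varepsilon^{n+2}$, and

$$I_j=\frac{(-1)^{j-1}}{(j-1)!}\,D^j\left(\frac{D'}{D}\right)^{(j-1)}.$$

Each $I_j$ is an affine invariant polynomial in $D$ and its derivatives, and it equals $1$ at a simple zero of $F$. Define

$$\Phi(x)=x-\frac{(1+\eta)I_{n+1}}{I_{n+2}+\eta}\,D$$

where $F'$ and the denominator are nonzero. Conditions (C₁) and (C₃) follow.

At a normalized $L$-flat point, (9) gives $|\log\tilde g|<1$ for $|\zeta|\le L/6$. By Cauchy's estimate, $|I_j|\le j(6/L)^j\le\varepsilon^j/2$. The step has modulus at most $2/\varepsilon<L$, which proves (C₂).

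Let $\Lambda=\ln(L/24)$, and set

$$P(x)=-2\Lambda\sum_{j=1}^n\left(1-\frac j{n+1}\right)(-x)^j,\qquad F(x)=x\exp\int_0^x\frac{e^{P(\zeta)}-1}{\zeta}\,d\zeta.$$

The Fejér kernel is nonnegative, so $\operatorname{Re}P\le\Lambda$ on the unit disc. The derivative $F'$ has no zero, and $D=xe^{-P}$. Since $\deg P\le n$, we have $I_j=e^{-jP}$ for $j>n$. Thus (16) holds with $\omega=(\varepsilon e^{P})^{n+2}$. On the unit disc $|\omega|\le2^{-n-2}$, so $R\ge1$.

Put $\alpha=P'(0)=2\Lambda n/(n+1)$. As $L\to\infty$, we have $P(\theta/\alpha)=\theta+O(1/\Lambda)$ uniformly for bounded $\theta$. By (12),

$$F'(\theta/\alpha)\longrightarrow\exp\left(\theta+\int_0^\theta\frac{e^\zeta-1}{\zeta}\,d\zeta\right).$$

For each real $\theta>\tau$ the limit exceeds $2$. Hence $\rho\le(\tau+o(1))/\alpha$. Since $\alpha=(2+o(1))\ln L$, the assertion follows. □

## 3. Examples

The first three examples show why the restrictions in Section 2 are present. The fourth relates Theorem 3 to the radii computed in [1].

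**Example 1.** The hypothesis on $e^x$ cannot be omitted from Theorem 2, even for procedures that use only $F$ and $F'$. Let $D=F/F'$, $h=D(x)$ and $D_j=D(x+jh)$. In the manner of Prony's exponential fitting, define

$$\Phi(x)=x-\frac h2\left(\frac{D_1^2}{D_1^2-D_0D_2}-\frac{D_0^2}{D_0^2-D_{-1}D_1}-1\right).\tag{17}$$

This procedure is rational and affine invariant. Near a simple zero $x_*=0$ we have $D_j=(1+j)x+O(x^2)$. The bracket equals $2+O(x)$, so $\Phi(x)=O(x^2)$ and (C₁) holds. For $F=e^x$, both denominators vanish.

For the function $F_*$ in (7) we have $D(x)=xe^{-x}$, and

$$D_j^2-D_{j-1}D_{j+1}=h^2e^{-2(x+jh)}\neq0\qquad(x\ne0).$$

The bracket in (17) equals $2x/h$. Thus $\Phi\equiv0$ and $R=\infty$. On the other hand, $F_*'$ has nonnegative Taylor coefficients and $F_*'(\tau)=2$, so $\rho=\tau$. On the same equation, every procedure in Theorem 3 has $R<52$.

**Example 2.** The upper bounds fail in every Banach space of dimension at least two. Choose a vector $b\ne0$ and a continuous linear functional $\lambda\neq0$ with $\lambda(b)=0$, and let

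$$F(x)=x+\lambda(x)^2b.$$

Every $F'(x)$ is invertible and fixes $b$, and the Newton step gives $y=\lambda(x)^2b$. On the line spanned by $b$, the map $F$ is the identity and $F'=I$. Hence $z=0$ in (2) and (3), and $w=0$ in (4). All three procedures have $R=\infty$. Since $F'$ is unbounded, $\rho<\infty$.

**Example 3.** The upper bounds also fail for real starting points. On $\mathbb R$, let $F(x)=x(1+x^2)^\varepsilon$ with $0<\varepsilon<1$. The derivative is positive, even, increasing on $[0,\infty)$ and unbounded, so $\rho<\infty$. The Newton step gives

$$y=\frac{2\varepsilon x^3}{1+(1+2\varepsilon)x^2}.$$

Thus $|y|\le2\varepsilon|x|$ for all $x$, and $|y|\ge\varepsilon|x|/2$ for $|x|\ge1$. It follows that $(1+x^2)/(1+y^2)\le4/\varepsilon^2$. For small $\varepsilon$,

$$1\le T\le(1+2\varepsilon)(4/\varepsilon^2)^\varepsilon\le2.$$

All divided differences with nodes in $[-|x|,|x|]$ lie in $(0,F'(x)]$. Using (14) and (15) step by step, we find that every later point of the procedures in Theorem 3 is $O(\varepsilon|x|)$, uniformly in $x$. For small $\varepsilon$ this gives $|\Phi(x)|\le|x|/2$ on $\mathbb R$, so $R=\infty$.

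**Example 4.** Let $F$ be any scalar holomorphic function with a simple zero and $\rho<\infty$. On $S(x_*,(\sqrt2-1)\rho)$, the estimates in the proof of Theorem 3 give conditions (B₂)–(B₄) of [1] with the majorants

$$\psi_0(\theta)=\psi(\theta)=\theta/\rho,\qquad v(\theta)=2.$$

Up to scaling, these are the majorants used for Table 3 of [1]. Table 1 sets the values reported there beside our bounds.

**Table 1.** Radii for Example 4, in units of $\rho$.

| Procedure | $\beta$ | Reported in [1] | Lower bound for $R$ | Upper bound for $R$ |
|---|---|---|---|---|
| (2) | – | 0.435 | 0.40 | 155 |
| (3) | – | 0.288 | 0.40 | 155 |
| (4) | 1 | 0.060 | 0.25 | 155 |
| (4) | 1/5 | 0.038 | 0.25 | 155 |

The first reported value must be reduced below $\sqrt2-1$ to fit inside the disc where the majorants are valid. With these majorants, each radius of [1] is within an absolute factor of the true one.

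**Remark 1.** For non-affine entire $F$, let

$$\gamma=\sup_{k\ge2}\left|\frac{F^{(k)}(x_*)}{k!\,F'(x_*)}\right|^{1/(k-1)}$$

be Smale's constant [3]. Summing the Taylor series of $F'$ gives $\rho\ge(1-1/\sqrt2)/\gamma$, and Cauchy's estimates give $\rho\le1/\gamma$. Theorem 2 is therefore a converse of the $\gamma$-theorem for the multipoint procedures that it covers.

## 4. Conclusions

For a scalar holomorphic equation, the first derivative determines the true radii of the procedures compared in [1] up to an absolute factor. A finer analysis, or additional hypotheses on $F$, can improve only that factor. The upper bound extends to all affine invariant rational procedures that satisfy (C₁) and can be applied to the exponential function.

To converge on a disc $K$ times as large as $S(x_*,\rho)$, a procedure satisfying (C₁) and (C₃) must have reach at least $\exp((\tau/2-o(1))K)$. The coefficient $\tau/2$ is best possible. The constant $155$ is not claimed to be optimal, and the best constants for the individual procedures (2)–(4) remain to be found.
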